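# How Large Does Grow-Shrink Grow? Tight Bounds on Conditioning Sets in Markov Blanket Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The Grow-Shrink algorithm finds a Markov blanket by collecting a superset of it and then pruning. Its largest tests condition on that superset. We determine the worst-case expected size of the superset, assuming a faithful, fully observed Bayesian network and exact tests.

Suppose there are $n$ variables, all blankets have size at most $b\le n$, and the variables are scanned in random order. The answer is $\Theta(\min\{n,\,b\,n^{1-1/k}\})$ for moral graphs of pathwidth $k\ge2$ (with $b\ge3$). It is $\Theta(n(\log b/\log n)^{1/k})$ for moral graphs of treewidth $k\ge1$ (with $b\ge3k$). The constants depend only on $k$. For planar moral graphs it is $\Theta(n)$, already when $b=3$.

No rule that schedules growing and shrinking steps from their yes/no test outcomes improves these rates. Ordering by mutual information can be much worse than chance: on a Gaussian network of pathwidth 2 it collects about half of the variables, while a random order collects $O(\sqrt n)$ in expectation.

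**Keywords:** Bayesian networks, Markov blanket, conditioning sets, treewidth, percolation, lower bounds.

## 1 Introduction

To predict a variable, or to look for its direct causes, one would like to discard the many measurements that add nothing about it. The ones that remain form its Markov blanket. A method that finds the blanket through independence tests has two costs: the number of tests, and the number of variables each test conditions on. The second cost governs how much data is needed.

The simplest method tests each candidate given all the other variables [PE08]. The Grow-Shrink (GS) algorithm of Margaritis and Thrun [MT99] instead conditions on a working set, which it enlarges only when it finds a dependence. Both use $O(n)$ tests per blanket, and the attraction of GS is that its conditioning sets should be smaller. However, [MT99] gives no bound on the working set. It leaves the scanning order open and suggests mutual information as a guide. The order matters: on a chain scanned from the far end, every variable is collected.

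This paper determines how much can be gained by choosing the order well. Call the largest size reached by the working set the *peak*. For faithful, fully observed networks and exact tests, we prove the rates in Table 1.

| Moral graph | Blanket bound | Worst-case expected peak |
|---|---|---|
| pathwidth at most $k$, $k\ge2$ | $3\le b\le n$ | $\Theta(\min\{n,\ b\,n^{1-1/k}\})$ |
| treewidth at most $k$, $k\ge1$ | $3k\le b\le n$ | $\Theta\big(n(\log b/\log n)^{1/k}\big)$ |
| planar | $3\le b\le n$ | $\Theta(n)$ |

Table 1: The size of the working set. Constants depend only on $k$.

The upper bounds are attained by shuffling the variables once and running GS unchanged (Sections 3 and 4). The lower bounds hold for every schedule that sees only the yes/no outcomes of growing and shrinking tests, even if it is adaptive and shrinks as it goes (Section 5). Section 6 shows that the usual mutual information orders lose the guarantees of a random order, and gives a simple repair.

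## 2 Preliminaries

Capitals denote variables and bold capitals denote sets. The network is a directed acyclic graph on a set $\mathbf V$ of $n$ observed variables, and $X$ is the target. The distribution is *faithful*, meaning that conditional independence coincides with d-separation. Every directed acyclic graph has such a distribution [SGS93]. All tests are answered correctly.

The *moral graph* $\mathcal H$ joins two nodes if they are adjacent in the network or share a child. The blanket $\mathbf B(X)$ is the neighborhood of $X$ in $\mathcal H$. All blankets have size at most $b$, where $2\le b\le n$.

Given a working set $\mathbf S\subseteq\mathbf V-\{X\}$, a variable outside $\mathbf S\cup\{X\}$ is *live* if it depends on $X$ given $\mathbf S$. We use three standard facts [Pea88]:

- A set that separates two nodes in $\mathcal H$ d-separates them.
- The ends of a directed path that avoids $\mathbf S$ are dependent given $\mathbf S$.
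- If $X$ is independent of each member of $\mathbf K$ given $\mathbf S$, and of $Y$ given $\mathbf S\cup\mathbf K$, then $X$ is independent of $Y$ given $\mathbf S$.

A *linear decomposition* of a graph is a sequence of node sets $\mathbf D_1,\dots,\mathbf D_r$, called *bags*. Each node lies in a nonempty run of consecutive bags, and each edge lies within some bag. The sets $\mathbf A_i=\mathbf D_i\cap\mathbf D_{i+1}$ are its *joints*. A graph has *pathwidth* at most $k$ if it has a linear decomposition with bags of size at most $k+1$. It has *treewidth* at most $k$ if it is a subgraph of a chordal graph whose cliques have size at most $k+1$.

The analysis uses an auxiliary experiment in which each node is independently *closed* with probability $t$ and *open* otherwise. A *$\kappa$-seal* of $Y\ne X$ is a set of at most $\kappa$ closed nodes, containing neither $X$ nor $Y$, that meets every path from $X$ to $Y$ in $\mathcal H$. A *weak* seal is defined in the same way but may contain $X$.

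The existence of a seal does not depend on the state of $X$, and when $X$ is open every weak seal is a seal. Hence for $t\le\frac12$,

$$P(Y\text{ has no }\kappa\text{-seal})\le 2\,P(Y\text{ has no weak }\kappa\text{-seal}).\tag{1}$$

The same holds if both kinds of seal must lie in a prescribed set of nodes. We write $\chi_\kappa(t)$ for the expected number of nodes $Y\neq X$ with no $\kappa$-seal.

## 3 The Growing Phase in Random Order

Table 2 shows the blanket algorithm of [MT99] with a random scanning order.

1. Order $\mathbf V-\{X\}$ uniformly at random, and start with $\mathbf S$ empty.
2. Go through this order twice, admitting to $\mathbf S$ each variable that is live when its turn comes.
3. As long as some $Y\in\mathbf S$ is independent of $X$ given $\mathbf S-\{Y\}$, remove it.

Table 2: GS in random order.

As observed in [MT99], two passes suffice. The first admits all parents and children of $X$, and the second admits the rest of $\mathbf B(X)$. After that, no variable is live.

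The analysis is complicated by colliders. A variable can be rejected at its turn and become live later, so a variable that has been examined need not block any path. The following lemma replaces this process by a question about $\mathcal H$ alone.

**Lemma 1.** For every integer $\kappa\ge1$, the expected peak of GS in random order is at most

$$4\kappa\int_0^{1/2}\chi_\kappa(t)\,dt .$$

### Proof of the reduction

Let $\mathbf K\subseteq\mathbf V-\{X,Y\}$ separate $X$ from $Y$ in $\mathcal H$. *Whenever $Y$ is live, some member of $\mathbf K$ is live.* Indeed, $X$ is independent of $Y$ given $\mathbf S\cup\mathbf K$. If no member of $\mathbf K-\mathbf S$ were live, the third fact of Section 2 would show that $Y$ is not live either.

Give each variable $Z\ne X$ an independent uniform *slot* $\tau(Z)\in\{1,\dots,M\}$. Run $2M$ rounds, visiting the slots $1,\dots,M$ twice. In a round with slot $j$, ask every variable that is live at the start of the round whether its slot is $j$, and admit those that say yes. The slots are distinct except with probability at most $n^2/M$. Conditioned on their being distinct, this process is step 2 of Table 2.

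Afterwards, take each variable that has not said yes and ask it about its untried slots, in increasing order, until it does. Let $\rho(Z)$ be the number of *distinct* slots about which $Z$ was asked, including the successful one.

The vector $\rho$ determines $\tau$. To see this, replay the process, answering yes exactly when $Z$ is asked about its $\rho(Z)$-th distinct slot. Thus $\tau\mapsto\rho$ is an injection of $\{1,\dots,M\}^{n-1}$ into itself, and hence a bijection. It follows that the $\rho(Z)$ are independent and uniform.

Each slot is visited twice, so $Z$ is live in at most $2\rho(Z)$ rounds. If $Y$ is admitted, it was live in at least $\rho(Y)$ rounds. By the first paragraph, the admission of $Y$ therefore implies

$$\rho(Y)\le 2\sum_{Z\in\mathbf K}\rho(Z)\quad\text{for every separator }\mathbf K\text{ of }X\text{ and }Y.$$

Write $\rho(Z)=\lceil Mu(Z)\rceil$, with the $u(Z)$ independent and uniform on $(0,1)$. Let $\beta(Y)$ be the least $t\geq 0$ for which $\{Z:u(Z)\le t\}$ contains a separator of size at most $\kappa$. Set $\beta(Y)=1$ if there is no such separator.

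The admission of $Y$ implies $\rho(Y)\le2\kappa\lceil M\beta(Y)\rceil$. Since $\beta(Y)$ is independent of $\rho(Y)$, this has probability at most $2\kappa(E\beta(Y)+1/M)$. Also,

$$\sum_Y E\beta(Y)=\int_0^1\chi_\kappa(t)\,dt\le2\int_0^{1/2}\chi_\kappa(t)\,dt,$$

because $\chi_\kappa$ is nonincreasing. Summing over $Y$ and letting $M\to\infty$ proves the lemma. ∎

## 4 Upper Bounds for Networks of Bounded Width

**Theorem 1.** For every target, the expected peak of GS in random order is

- (a) $O(b\,n^{1-1/k})$ if $\mathcal H$ has pathwidth at most $k$, where $k\ge2$;
- (b) $O\big(n(\log b/\log n)^{1/k}\big)$ if $\mathcal H$ has treewidth at most $k$, where $k\ge1$.

The constants depend only on $k$.

The separators supplied by a decomposition can overlap heavily, so they do not give independent chances of a seal. The next lemma, proved in Appendix A, deals with the overlaps. It puts no limit on the size of the bags.

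**Lemma 2.** Consider a graph of maximum degree at most $\Delta$, where $\Delta\geq1$, with a distinguished node $X$ and a linear decomposition whose joints have size at most $k$. Let $\mathbf A$ be the union of the joints, and let $0<t\le\frac12$. The expected number of nodes of $\mathbf A-\{X\}$ with no $2k$-seal contained in $\mathbf A$ is at most $4k(3k\Delta)^{k-1}t^{-k}$.

Throughout this section $\kappa=2k^2$ and $0<t\le\frac12$.

### Proof for pathwidth

Take a decomposition with bags of size at most $k+1$. Repeatedly delete any bag contained in a neighboring bag, so that all joints have size at most $k$. Call a node *exposed* if it is $X$ or is counted in Lemma 2.

A node outside $\mathbf A$ lies in just one bag. So each component of $\mathcal H-\mathbf A-\{X\}$ lies in a single bag, together with all its neighbors. If the component has no neighbors, its nodes have the empty seal. Otherwise it has at most $k$ nodes and at most $k$ neighbors. If none of these neighbors is exposed, the union of their seals is a $\kappa$-seal for every node of the component.

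An exposed node is adjacent to at most $b$ components. Therefore

$$\chi_\kappa(t)\le(1+kb)\big(1+4k(3kb)^{k-1}t^{-k}\big)=O\big((b/t)^k\big).\tag{2}$$

In Lemma 1, use $\chi_\kappa\le n$ below $t_0=bn^{-1/k}$ and (2) above it. The result is $O(nt_0+b^kt_0^{1-k})=O(bn^{1-1/k})$. ∎

### Proof for treewidth

Nodes outside the component of $X$ have the empty seal, so we work within that component.

*An elimination tree.* Take a chordal supergraph with cliques of size at most $k+1$. Order its nodes, starting at $X$, so that the earlier neighbors of each node form a clique [TY84].

Let $\mathbf T(Z)$ be the component containing $Z$ in the subgraph of $\mathcal H$ induced by $Z$ and all later nodes. Let $\partial Z$ be the set of outside neighbors of $\mathbf T(Z)$ in $\mathcal H$. All of them precede $Z$.

We have $|\partial Z|\le k$. Indeed, for $W\in\partial Z$, take a shortest path from $W$ to $Z$ in the supergraph whose interior nodes all follow $Z$. Its latest interior node could be bypassed, so it has no interior nodes. Thus $W$ is an earlier neighbor of $Z$ in the supergraph.

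The components of $\mathbf T(Z)-\{Z\}$ have the form $\mathbf T(Z')$, and we call these $Z'$ the *successors* of $Z$. This defines a tree rooted at $X$. Each node has at most $b$ successors, and each successor satisfies $Z\in\partial Z'\subseteq\partial Z\cup\{Z\}$.

*Heads, cores and parts.* The successors of $X$ are the first generation of *heads*. The *core* of a head $U$ is

$$\mathbf C(U)=\{Z\in\mathbf T(U):\ \partial Z\cap\partial U\ne\emptyset\}.$$

It is a subtree rooted at $U$. The sets $\mathbf T(Z)$ at its leaves are disjoint, and each contains a neighbor of $\partial U$. So the core is a union of at most $kb$ downward paths from $U$.

The successors of core nodes that lie outside the core are the heads of the next generation. Each such head $U'$ has $\partial U'\subseteq\mathbf C(U)$. The *parts* of $U$ are these sets $\mathbf T(U')$, together with the singletons of $\mathbf C(U)$. They partition $\mathbf T(U)$.

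A part $\mathbf Q$ *survives* if no set of at most $\kappa$ closed nodes of $(\mathbf C(U)\cup\partial U)-\mathbf Q$ meets all paths from $X$ to $\mathbf Q$. Let $p(\mathbf Q)$ be the probability of this event. We bound these probabilities in two ways.

*First estimate.* The *depth* $d$ of a part is the number of nodes on the tree path from $U$ to the top node of the part. There are at most $kb^2$ parts of each depth.

For each $Z$ on that path, $\partial Z$ is an admissible set that meets all paths from $X$ to the part. These $d$ sets are distinct, because the latest node of $\partial Z$ is the tree predecessor of $Z$.

Choose $m=\min\{d,\lceil1/t\rceil\}$ of them. If one has fewer than $k$ nodes, it is entirely closed with probability at least $t^{k-1}\ge mt^k/2$. Otherwise any two have a union of size at least $k+1$. By inclusion-exclusion, one of them is then entirely closed with probability at least $mt^k-\binom m2t^{k+1}\ge mt^k/2$. In either case,

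$$p(\mathbf Q)\le\exp\big(-\tfrac12t^k\min\{d,1/t\}\big).\tag{3}$$

*Second estimate.* Restrict $\mathcal H$ to $\mathbf T(U)\cup\partial U$ and merge $\partial U$ into one node $X'$. The resulting graph has degree at most $kb$. A maximal downward path $U=Z_1,\dots,Z_r$ in the core gives a linear decomposition of it, with bags

$$\big(\mathbf T(Z_i)-\mathbf T(Z_{i+1})\big)\cup\partial Z_i\quad(i<r),\qquad \mathbf T(Z_r)\cup\partial Z_r .$$

Here members of $\partial U$ are read as $X'$. The joints are $\partial Z_2,\dots,\partial Z_r$. They lie in $\mathbf C(U)\cup\{X'\}$, and together they contain $Z_1,\dots,Z_{r-1}$.

Every path from $X$ enters $\mathbf T(U)$ through $\partial U$, so a seal relative to $X'$ is also a seal relative to $X$. Apply Lemma 2 to each of the at most $kb$ paths. The expected number of core nodes with no $2k$-seal inside the core is then at most

$$kb\big(1+4k(3k^2b)^{k-1}t^{-k}\big).$$

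A singleton part survives only if it is such a node. A part $\mathbf T(U')$ survives only if $\partial U'$ contains such a node, since otherwise we could take the union of at most $k$ seals. Each core node lies in at most $b$ of the sets $\partial U'$. Hence there is a constant $a=a(k)$ with

$$\sum_{\mathbf Q}p(\mathbf Q)\le(b/t)^a.\tag{4}$$

We take $a$ large enough that also $kb^2\le b^a$ for all $b\ge2$.

*Combining the estimates.* Put $\lambda=2a+2$ and $q=1+2\lambda t^{-k}\ln b$. By (3),

$$p(\mathbf Q)^q\le p(\mathbf Q)\,b^{-\lambda\min\{d,1/t\}}.$$

The parts with $d<1/t$ contribute at most $b^a\sum_{d\ge1}b^{-\lambda d}\le\frac12$ in total. By (4) and the inequality $b/t\le b^{2/t}$, the other parts contribute at most $b^{(2a-\lambda)/t}\le\frac12$. So for every head,

$$\sum_{\mathbf Q}p(\mathbf Q)^q\le1.\tag{5}$$

A node $Y\ne X$ lies in nested parts $\mathbf Q_1\supseteq\dots\supseteq\mathbf Q_g=\{Y\}$ of successive heads $U_1,\dots,U_g$, where $Y\in\mathbf C(U_g)$. If $Y$ has no weak $\kappa$-seal, all these parts survive.

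The survival of $\mathbf Q_i$ depends only on the nodes of $\mathbf C(U_i)\cup\mathbf C(U_{i-1})$, where $\mathbf C(U_0)$ means $\{X\}$. So the events with odd $i$ are mutually independent, and so are those with even $i$. The probability $\pi(Y)$ that $Y$ has no weak $\kappa$-seal is at most the smaller of the two products. This gives

$$\pi(Y)^2\le\prod_ip(\mathbf Q_i).$$

Raise this to the power $q$ and apply (5) from the bottom of the tree upward. There are at most $b$ first-generation heads, so $\sum_Y\pi(Y)^{2q}\le b$. By (1) and Hölder's inequality,

$$\chi_\kappa(t)\le2n\,(b/n)^{1/(2q)}\le2e\,n\exp\big(-c\,t^k\ln n/\ln b\big)$$

for some $c=c(k)>0$. Since $\int_0^\infty e^{-Lt^k}dt\le L^{-1/k}$, Lemma 1 completes the proof. ∎

### Discussion

The algorithm does not need to know $k$, $b$, or a decomposition.

Estimate (2) also holds for $k=1$, where it gives an expected peak of $O(b\log n)$. In particular, the expected peak is $O(\log n)$ when $b=2$. In that case each component of $\mathcal H$ is a path or a triangle, because the neighbors of a childless node form a clique. The next section shows that $b=3$ already allows a linear peak.

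## 5 Lower Bounds for Adaptive Schedules

A *qualitative schedule* starts with $\mathbf S$ empty. At each step it either admits a live variable, or removes a variable $Y$ that is independent of $X$ given $\mathbf S-\{Y\}$. It may base its choices on the names of the variables, on random bits, and on which moves are legal now or were legal earlier. It must eventually reach a state with no live variable.

This covers GS in any fixed or random order, as well as versions that interleave the two phases.

**Theorem 2.** In each of the following cases there is a network on $n$ nodes, with blankets of size at most $b\le n$ and a target $X$, having this property. If the other nodes are named uniformly at random, every qualitative schedule has expected peak

- (a) $\Omega(\min\{n,\,b\,n^{1-1/k}\})$, where $\mathcal H$ has pathwidth at most $k$, $k\ge2$ and $b\ge3$;
- (b) $\Omega\big(n(\log b/\log n)^{1/k}\big)$, where $\mathcal H$ has treewidth at most $k$, $k\ge1$ and $b\ge3k$;
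- (c) $\Omega(n)$, where $\mathcal H$ is planar and $b=3$.

The constants depend only on $k$.

By averaging, each schedule also has a fixed naming on which the bound holds.

### Proof of the lower bounds

We first show that, for every network and every $t\in(0,1)$,

$$E[\text{peak}]\ \ge\ t\sum_{Y\ne X}P(\text{some directed path from }X\text{ to }Y\text{ has all interior nodes open}).\tag{6}$$

Let $\mathbf R$ be the set of nodes other than $X$ that can be reached from $X$ by a directed path avoiding $\mathbf S$. Let $\mathbf F$ be the set of children of $\mathbf R\cup\{X\}$ that lie outside $\mathbf R$. Then $\mathbf F\subseteq\mathbf S$. By faithfulness, every member of $\mathbf R$ is live and no member of $\mathbf F$ can be removed.

Consequently, neither a legal removal nor an admission from outside $\mathbf R$ changes $\mathbf R$. Admitting $Y\in\mathbf R$ replaces $\mathbf R$ by the set of nodes still reachable within $\mathbf R-\{Y\}$. So $\mathbf R$ only decreases, and it ends empty.

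At any moment, the members of $\mathbf R$ have been live throughout and have never been in $\mathbf S$. Permuting their names would leave the run so far unchanged. So whenever the schedule admits a member of $\mathbf R$, that node is uniform in $\mathbf R$, given the past. The sequence of distinct values of $\mathbf R$ therefore has the same law for every schedule.

We can realize that law by giving the nodes independent uniform times in $(0,1)$ and blocking each node at its time. At time $t$, a node belongs to $\mathbf F$ exactly when it is blocked and is the end of a directed path from $X$ with unblocked interior. Since the peak is at least every value taken by $|\mathbf F|$, this proves (6).

*(a)* Define trees directed away from their roots. The tree $\mathcal T_0$ is a single node. The tree $\mathcal T_j$ is a path of $\ell$ nodes, each of which is also the parent of the roots of $b-2$ copies of $\mathcal T_{j-1}$.

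Degrees are at most $b$, and moralization adds no edges. The pathwidth of $\mathcal T_j$ is at most $j$: add each path node to all the bags of its copies, and link consecutive path nodes by a bag of size two.

Take $\ell=\lceil n^{1/k}/(b-2)\rceil$. Then $\mathcal T_k$ has at least $n$ nodes and depth at most $k\ell$. Keep an $n$-node subtree containing the root $X$. With $t=1/(2k\ell)$, each probability in (6) is at least $\frac12$. The expected peak is thus at least $(n-1)/(4k\ell)$, as required.

*(b)* Let $s=\lfloor b/k\rfloor-1$, so that $s\ge\max\{2,b/(2k)\}$. Take a tree rooted at $X$ in which nodes at depths divisible by $k$ have $s$ successors and all other nodes have one. Keep its first $n$ nodes in breadth-first order. Its depth is at most

$$D=k\lceil\log_sn\rceil=O(\log n/\log b).$$

In the network, the parents of a node are its $k$ nearest tree ancestors, or all of them if there are fewer. Parents are pairwise adjacent, so moralization adds no edges and $\mathcal H$ is chordal with cliques of size at most $k+1$. Degrees are at most $k+ks\le b$.

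The path required in (6) exists unless $k$ consecutive tree ancestors of $Y$ are closed. That has probability at most $Dt^k$. Taking $t=(2D)^{-1/k}$ gives an expected peak of at least $\frac12(n-1)(2D)^{-1/k}$.

*(c)* Take an $m\times m$ array of *sites* $(i,j)$, with $0\le i,j<m=\lfloor\sqrt n/2\rfloor$. Each site has four nodes $U_{ij},W_{ij},Y_{ij},Z_{ij}$. The arcs are

$$U_{ij}\to Y_{ij}\leftarrow W_{ij},\qquad Y_{ij}\to Z_{ij},\qquad Z_{ij}\to U_{i+1,j},\qquad Z_{ij}\to W_{i,j+1},$$

whenever the indices are in range. Any remaining nodes are isolated. Moralization adds only the edges $U_{ij}W_{ij}$, so $\mathcal H$ is planar with degrees at most 3. Let $X=Z_{00}$.

Call a site open if all four of its nodes are open. Appendix B gives a constant $t>0$ with the following property. Whenever $1\le i\le2j$ and $1\le j\le2i$, a path of open sites leads from $(0,0)$ to $(i,j)$ by east and north steps with probability at least $\frac12$. Such a path gives an open directed path from $X$ to $Z_{ij}$. There are $\Omega(n)$ such sites, and (6) applies. ∎

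### Discussion

Theorems 1 and 2 together prove Table 1. They also classify minor-closed families of moral graphs. A minor-closed family that omits some forest has bounded pathwidth [RS83], and one that omits some planar graph has bounded treewidth [RS86].

So for fixed $b\ge3$, the worst-case expected peak of the best qualitative schedule falls into one of three regimes:

- It is $\Theta(n)$ if the family contains all planar graphs.
- It is $n/(\log n)^{\Theta(1)}$ if the family contains all forests but not all planar graphs.
- It is $O(n^{1-\varepsilon})$, for some $\varepsilon>0$, in all other cases.

## 6 Ordering by Mutual Information

A rule that measures the strength of dependences is not covered by Theorem 2. Two such rules are standard. The first, suggested in [MT99], scans in decreasing order of $I(X;Y)$. The second, used by IAMB [TAS03], always admits the variable that maximizes $I(X;Y\mid\mathbf S)$.

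**Theorem 3.** For every $n\ge4$ there is a faithful Gaussian network on $n$ nodes, with blankets of size at most 6 and a moral graph of pathwidth 2, on which both rules have peak at least $\lfloor n/2\rfloor-1$ for some target. This holds even if removals are interleaved with admissions. Each of the first $\lfloor n/2\rfloor-1$ admissions has conditional mutual information above $1/n$ nats.

By Theorem 1, a random order has expected peak $O(\sqrt n)$ on the same network.

### Proof

Let $m=\lfloor n/2\rfloor-1$. The nodes are $X=Z_0$, the nodes $Z_1,\dots,Z_{m+1}$, and *leaves* $L_1,\dots,L_m$. If $n$ is odd, add one isolated node. The parents of $Z_i$ are $Z_{i-1}$ and $Z_{i-2}$, when these exist. The parents of $L_j$ are $Z_j$ and $Z_{j+1}$.

Moralization adds no edges, and degrees are at most 6. The bags $\{Z_{j-1},Z_j,Z_{j+1}\}$ and $\{Z_j,Z_{j+1},L_j\}$, taken in turn for $j=1,\dots,m$, show that the pathwidth is 2.

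We begin with a degenerate choice of parameters. Let $X,\epsilon_0,\dots,\epsilon_m$ be independent standard normal variables, and set

$$Z_1=2\epsilon_0,\qquad Z_2=Z_0+Z_1,\qquad Z_i=Z_{i-2}\ \ (i\ge3),\qquad L_j=(-1)^j(Z_j-Z_{j+1})+\epsilon_j .$$

Then $L_j=X+\epsilon_j$, while each $Z_i$ with $i\ge1$ equals $2\epsilon_0$ or $X+2\epsilon_0$.

If $\mathbf S$ consists of $r<m$ leaves, the conditional variance of $X$ is $1/(r+1)$. For any further leaf $L_j$ and any $i\ge1$, it follows that

$$I(X;L_j\mid\mathbf S)=\tfrac12\ln\Big(1+\frac1{r+1}\Big)>\tfrac12\ln\Big(1+\frac1{4(r+1)}\Big)\ge I(X;Z_i\mid\mathbf S).$$

The left side also exceeds $1/(2m+2)\ge1/n$.

These finitely many strict inequalities involve only $X$, the leaves, and one $Z_i$ at a time. Those variables have a nonsingular covariance matrix, so the inequalities persist under small changes of the coefficients and noise variances. Among linear Gaussian parameters with positive variances, the unfaithful ones have measure zero [SGS93]. We may therefore choose faithful parameters that satisfy all the inequalities.

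Both rules now admit all $m$ leaves before any other variable. No leaf can be removed in the meantime, because a directed path from $X$ reaches it through the $Z_i$. ∎

### Discussion

Greedy choices can be kept without losing the guarantees. Run Table 2, and after each admission by the scan, also admit the live variable of largest conditional mutual information, if there is one.

The proof of Lemma 1 still bounds the admissions made by the scan. The extra admissions are determined by the earlier answers, so the replay argument works. Each variable $Z$ is still live in at most $2\rho(Z)$ rounds. Since the extra admissions at most double the total, Theorem 1 holds for this hybrid as well.

## 7 Discussion and Related Work

The overshoot of the growing phase is noted in [MT99], and reducing it motivated IAMB and its interleaved variant [TAS03]. Mokhtarian et al. [MAGK21] describe these algorithms as ways to avoid the large sets used by total conditioning [PE08]. We know of no earlier nontrivial bound on the expected peak of GS. The lower bounds in [MAGK21] and [FZU26] concern the number of tests. Feigenbaum et al. [F+24] show that random conditioning sets rarely d-separate in dense random networks, whereas the networks here can have constant degree.

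The closest work on the size of tests is by Korhonen, Fomin and Parviainen [KFP24], who study the learning of entire undirected networks. For bounded treewidth, they give an algorithm with small conditioning sets and a number of tests whose exponent grows with the width. For pathwidth $k\ge3$, they show that conditioning sets of size at most $q$, where $k\le q\le\sqrt{n/3}$, can force about $(n/3q)^{k-3}$ tests. Their lower bound allows arbitrary tests, so it covers more algorithms than ours. It uses the fact that a random set seldom contains a long run of consecutive nodes, as does our Theorem 2(b). Our results give matching rates for a single blanket found with linearly many tests, and they allow colliders.

The process $\mathbf R$ of Section 5 is the random cutting process of Meir and Moon [MM70]. Janson [Jan04] analyzed it on complete binary trees, where it takes about $n/\log_2 n$ cuts. Burghart [Bur22] studied it on general graphs through percolation. The rates $n^{1-1/k}$ and $n/(\log n)^{1/k}$ also occur for paths and complete binary trees whose nodes must each be hit $k$ times [CDHS19, CH19].

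Our lower-bound calculations follow that tradition. The main new steps are Lemma 1, which controls a process in which variables can become live repeatedly, and the upper bounds for all graphs of a given width and degree. The bijection in Lemma 1 is a discrete form of the random time change for point processes [Mey71]. Appendix B adapts the classical contour argument for oriented percolation [Dur84].

Greedy selection is known to make wrong choices in sparse approximation [CDS98]. It is also known to succeed for attractive and walk-summable Gaussian models [KKMM20]. Theorem 3 shows that it can overshoot linearly at constant degree and width 2, where a random order cannot.

Our results have two limitations. First, they concern exact tests, which is the setting in which GS is proved correct. The dependences used in Theorem 2 may be faint, and a test on a finite sample may miss them. Second, Theorem 2 does not cover algorithms that condition on arbitrary sets or use numerical measures of dependence. Theorem 3 treats only the two standard numerical rules.

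## 8 Conclusion

Small Markov blankets do not keep the conditioning sets of GS small. With faithful networks and exact tests, blankets of size three can force every qualitative schedule to condition on a constant fraction of the variables, in expectation. Bounded treewidth saves a power of a logarithm, and bounded pathwidth saves a power of $n$. In each case of Table 1, a single random shuffle attains the best worst-case rate available to a qualitative schedule.

## Appendix A: Proof of Lemma 2

We associate with each set $\omega$ of closed nodes a short list of nodes. We then show that a node with no seal joins the list once a joint containing it is closed.

For each edge, fix a *home* bag containing it. Also fix a home bag containing $X$. Cut the sequence of bags at every joint that is contained in $\omega$, and call the resulting runs of bags *cells*. The *rim* of a cell is the union of the at most two joints at which it was cut off. A rim has at most $2k$ nodes, all of them in $\omega\cap\mathbf A$.

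A cell is *active for* a set $\mathbf Z$ if it contains the home of $X$, or the home of an edge with an end in $\mathbf Z$. Let $\mathbf L_0=\emptyset$, and let $\mathbf L_{j+1}$ be the union of the rims of the cells active for $\mathbf L_j$. These sets increase with $j$, and $|\mathbf L_{j+1}|\le2k(1+\Delta|\mathbf L_j|)$. Hence

$$|\mathbf L_k(\omega)|\le2k(3k\Delta)^{k-1}.\tag{7}$$

**Claim.** Let $Y\in\mathbf A_i-\{X\}$. If, under $\omega$, the node $Y$ has no weak $2k$-seal contained in $\mathbf A$, then $Y\in\mathbf L_k(\omega\cup\mathbf A_i)$.

**Proof.** Form the cells and lists for $\omega\cup\mathbf A_i$, and suppose that $Y\notin\mathbf L_k$. We construct a weak seal under $\omega$.

The $k+1$ nested sets $\mathbf A_i\cap\mathbf L_j$, for $0\le j\le k$, have size at most $k-1$. So for some $j<k$,

$$\mathbf A_i\cap\mathbf L_j=\mathbf A_i\cap\mathbf L_{j+1}=:\mathbf Z .$$

From now on, "active" means active for $\mathbf Z$. Since $\mathbf Z\subseteq\mathbf L_j$, the rims of active cells lie in $\mathbf L_{j+1}$. They therefore meet $\mathbf A_i$ only within $\mathbf Z$, and they do not contain $Y$.

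The sequence was cut at $\mathbf A_i$, so $Y$ meets at least two consecutive cells. It lies in the rim of each cell that it meets. All those cells are thus inactive. Let $J$ be the maximal run of inactive cells that contains them.

Let $\mathbf K_0$ be the union of the at most two joints that bound $J$. Each of these belongs to the rim of an active cell. Put $\mathbf K=\mathbf K_0-\mathbf Z$. Then $\mathbf K$ is disjoint from $\mathbf A_i$, so $\mathbf K\subseteq\omega\cap\mathbf A$ and $Y\notin\mathbf K$. Also $|\mathbf K|\le2k$.

Follow any path from $Y$ to $X$. Its first edge has its home in $J$. Continue for as long as the edges have their homes in $J$, and let $W$ be the node at which we stop. Either the next edge has its home outside $J$, or $W=X$, whose home is outside $J$. In both cases $W$ lies in bags both inside and outside $J$, so $W\in\mathbf K_0$.

Moreover $W\notin\mathbf Z$, because an edge at $W$ has its home in an inactive cell. So $\mathbf K$ meets the path. Thus $\mathbf K$ is a weak $2k$-seal, a contradiction. ∎

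The law of $\omega\cup\mathbf A_i$ is the law of $\omega$ conditioned on $\mathbf A_i\subseteq\omega$. That event has probability at least $t^k$. The claim therefore gives

$$P(Y\text{ has no weak }2k\text{-seal in }\mathbf A)\le t^{-k}\,P\big(Y\in\mathbf L_k(\omega)\big).$$

Summing over $Y$, and applying (7) and (1), proves Lemma 2. ∎

## Appendix B: Open Paths in the Array

**Lemma 3.** Let the sites of $\{0,\dots,i\}\times\{0,\dots,j\}$ be closed independently with probability at most $4t$, where $1\le i\le2j$ and $1\le j\le2i$. If $t$ is a sufficiently small absolute constant, then with probability at least $\frac12$ a path of open sites leads from $(0,0)$ to $(i,j)$ by east and north steps.

**Proof.** Suppose that the origin is open and that there is no such path. Let $\mathbf C$ be the set of sites reachable from the origin by open paths of east and north steps. In the undirected grid, let $\mathbf D$ be the component of the complement of $\mathbf C$ that contains $(i,j)$.

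The edges between $\mathbf C$ and $\mathbf D$ form a minimal cut. By planar duality, they are the edges crossed by a self-avoiding dual path. This path enters through the left or top side, exits through the bottom or right side, and keeps $\mathbf C$ on its right.

Each east or south step of the dual path crosses an edge directed from $\mathbf C$ to $\mathbf D$. The head of that edge must be closed. A site is the head of at most two edges.

Let the dual path have $\ell$ steps, of which $\ell_E,\ell_W,\ell_S,\ell_N$ go in the four directions.

- If it runs from left to bottom, or from top to right, then $\ell_E\ge\ell_W$ and $\ell_S\ge\ell_N$.
- If it runs from left to right, then $\ell_E-\ell_W=i+1$ and $\ell_N-\ell_S\le j\le2i$. Hence $\ell_W+\ell_N\le\ell_E+\ell_S+i\le2(\ell_E+\ell_S)$.
- The case from top to bottom is symmetric.

So in every case $\ell_E+\ell_S\ge\ell/3$, and at least $\ell/6$ specified sites are closed.

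If $\ell\ge\min\{i,j\}$, there are $i+j\le3\ell$ choices for the first step. Otherwise the dual path cuts off the corner at $(0,0)$ or at $(i,j)$, and there are at most $2\ell$ choices. There are thus at most $\ell\,3^\ell$ dual paths of length $\ell$. The probability of failure is at most

$$4t+\sum_{\ell\ge1}\ell\,3^\ell(4t)^{\ell/6},$$

which is below $\frac12$ for small $t$. ∎

## References

[Bur22] F. Burghart. A modification of the random cutting model. In *Analysis of Algorithms (AofA)*, 2022.

[CDHS19] X. S. Cai, L. Devroye, C. Holmgren, and F. Skerman. $k$-cut on paths and some trees. *Electronic Journal of Probability*, 24, 2019.

[CDS98] S. S. Chen, D. L. Donoho, and M. A. Saunders. Atomic decomposition by basis pursuit. *SIAM Journal on Scientific Computing*, 20, 1998.

[CH19] X. S. Cai and C. Holmgren. Cutting resilient networks: complete binary trees. *Electronic Journal of Combinatorics*, 26, 2019.

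[Dur84] R. Durrett. Oriented percolation in two dimensions. *Annals of Probability*, 12, 1984.

[F+24] I. Feigenbaum et al. On the unlikelihood of d-separation. In *Probabilistic Graphical Models*, PMLR 246, 2024.

[FZU26] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[Jan04] S. Janson. Random records and cuttings in complete binary trees. In *Mathematics and Computer Science III*. Birkhäuser, 2004.

[KFP24] T. Korhonen, F. V. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. In *Artificial Intelligence and Statistics*, 2024.

[KKMM20] J. Kelner, F. Koehler, R. Meka, and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. In *Neural Information Processing Systems*, 2020.

[MAGK21] E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*, 2021. arXiv:2010.04992.

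[Mey71] P.-A. Meyer. Démonstration simplifiée d'un théorème de Knight. In *Séminaire de Probabilités V*. Springer, 1971.

[MM70] A. Meir and J. W. Moon. Cutting down random trees. *Journal of the Australian Mathematical Society*, 11, 1970.

[MT99] D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. Technical Report CMU-CS-99-134, Carnegie Mellon University, 1999.

[PE08] J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *Journal of Machine Learning Research*, 9, 2008.

[Pea88] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[RS83] N. Robertson and P. D. Seymour. Graph minors I: Excluding a forest. *Journal of Combinatorial Theory B*, 35, 1983.

[RS86] N. Robertson and P. D. Seymour. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory B*, 41, 1986.

[SGS93] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

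[TAS03] I. Tsamardinos, C. F. Aliferis, and A. Statnikov. Algorithms for large scale Markov blanket discovery. In *FLAIRS*, 2003.

[TY84] R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13, 1984.
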